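# Can Generative GNNs Count Their Atoms? Expressivity Limits for Every Large Ligand

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) fail to distinguish certain protein-ligand complexes, and this has been proposed as a reason why generative drug design underperforms. The known examples do not constrain a diffusion model, which sees noisy coordinates, measures distances to the protein, and calls its network many times. We prove a limit that does. Consider a finely discretized stochastic sampler whose bounded, permutation-equivariant denoiser uses a radius graph, a nearest-neighbour graph, or weak global interactions. For every pocket and all weights, it misplaces polynomially many atoms of *every* large molecule. The same holds simultaneously for a library of nearly exponential size, so the model cannot memorize its training set. When the chemical formula is prescribed and contains many odd-valent atoms, the model almost never outputs any closed-shell molecule. The cause is that a local denoiser cannot detect one extra atom until it is too late to repair the count. We also show that the best achievable defect fraction is inverse polynomial in the range of the network, and that either atom indices or a cutoff proportional to the noise level removes the defects.

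## 1 INTRODUCTION

Structure-based drug design (SBDD) asks for ligands that fit a given protein pocket. A leading approach starts from a cloud of atoms and denoises it with a GNN (Hoogeboom et al., 2022; Guan et al., 2023). Karczewski et al. (2025) asked whether such models suffer from too little expressivity or from too much. In support of the first view, they constructed two complexes that message passing cannot separate when ligand-protein messages ignore distances.

Their construction leaves the generative question open. It concerns special pairs of inputs and a single evaluation of the network. In a diffusion model, noise destroys the coincidences behind such pairs, the pocket tells each atom where it is, and repeated evaluations carry messages arbitrarily far. One might therefore expect that suitable weights can generate anything.

We show that, for large ligands, no weights can generate even one prescribed molecule. To do so, the sampler must deliver exactly the right number of indistinguishable atoms to each region of space. While the noise is high, one extra atom leaves almost no trace on the motion of the others. Once the noise is low, news of it travels only a short distance. Thus one atom can be relocated between distant regions without the rest of the molecule responding, and at most one of the resulting outputs can be correct.

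### 1.1 Contributions of this work

1. **(Too little)** Local denoisers cannot generate any prescribed large ligand. For a prescribed formula with many odd-valent atoms, they cannot generate any closed-shell molecule (Theorem 3.2).
2. **(Not too much)** They cannot reproduce any member of a very large training set, however many parameters they have (Theorem 3.2, Corollary 3.3).
3. **(Remedies)** Atom indices, or a noise-proportional cutoff, suffice for every molecule. Without them, the optimal defect fraction is inverse polynomial in the range (Theorem 4.1, Corollary 4.2).

## 2 PRELIMINARIES AND RELATED WORK

**Expressivity of GNNs.** Garg et al. (2020), Pozdnyakov and Ceriotti (2022) and Joshi et al. (2023) exhibit indistinguishable inputs, and random features remove obstructions of this kind (Abboud et al., 2021). For graph diffusion, Wang et al. (2025) give a sufficient condition for representing the score. Laabid et al. (2025) and Zhou et al. (2026) show benefits of breaking permutation symmetry. Our bound concerns the output of the whole sampler, including samplers whose networks do not approximate a score.

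**Local diffusion models.** Hu et al. (2025) and Xi (2026) relate local scores on lattices to decay of correlations. Huang et al. (2026) characterize when masked diffusion with exact finite-window marginals samples certain Gibbs measures. Najafgholizadeh and Afsharchi (2026) bound the defect density of all position-blind local generators for certain patterns. In these settings the variables occupy known sites, so a single target is trivial for a network that knows its location. Our denoisers may know both their location and the target. Pao-Huang et al. (2025) argue that the message-passing radius should grow with the noise, and our results give a rigorous separation in support of this design.

**Probabilistic tools.** Our high-noise step is inspired by deletion tolerance of point processes (Holroyd and Soo, 2013; Peres and Sly, 2014). It uses the two-replica method for directed polymers (Bolthausen, 1989). The low-noise step adapts the entropy hierarchies of Lacker (2023) and Lacker et al. (2024). Libraries are handled with exponential weights (Littlestone and Warmuth, 1994).

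**Setting.** Fix $d\ge3$. An atom has a static label from a finite set $\mathcal A$ and a state in $\mathbb R^d$. The first three coordinates are its position, and any others are diffused type features. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of the position, and $B(c,r)=\{x:\|x-c\|\le r\}$. Distances are spatial unless stated otherwise.

A *molecule* $\Lambda$ is a set of $n$ atoms, called *sites*. They are at least $1$ apart, form a connected graph when pairs within distance $3$ are joined, and have type features of norm at most $2$. A configuration *misses* the site $\lambda$ if it has no atom $y$ of the same label with $|y-\lambda|\le1/3$.

Each label has an integer valence. The bond order is any symmetric, measurable, integer-valued function of two atoms that vanishes beyond distance $3$, such as a bond-length lookup table. An atom is a *radical* if its total bond order and its valence differ in parity. Closed-shell molecules have no radicals.

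A *denoiser* is a measurable function $\varepsilon_t(y;X)\in\mathbb R^d$ of the noise variance $t$, an unordered configuration $X$ and an atom $y\in X$. The pocket, the target and $n$ may be built into it in any way. The sampler runs from $t=T$ down to $t=t_0$:

$$X_i(s)=X_i(t)-\int_s^t\frac{\varepsilon_{\kappa(u)}\big(X_i(\kappa(u));X(\kappa(u))\big)}{\sqrt{\kappa(u)}}\,du+W_i(s)-W_i(t).\tag{1}$$

The $W_i$ are independent Brownian motions, and the output is $Y=X(t_0)$. Taking $\kappa(u)=u$ gives the reverse SDE (Song et al., 2021). Rounding $u$ up to a time grid gives its Euler–Maruyama scheme. The *mesh* is at most $\eta$ if $\kappa(u)\le(1+\eta)u$ for $u\ge1$. The variance-preserving SDE takes the form (1) after rescaling space and time. Ties between distances have probability zero after the start, and we ignore them.

## 3 GENERATION LIMITS OF GNNS FOR SBDD

One integer $M$ measures the reach of a network. Put $Q=M^{6000d}$, and let $r(y)$ be the distance from $y$ to its $M$-th nearest other atom.

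**Definition 3.1.** A denoiser is *$M$-local* if, at all times and on all configurations of $n/2$ to $2n$ atoms, each atom $y$ has a measurable *view* $V_t(y;X)\subseteq X\setminus\{y\}$ such that:

- **(L1)** $|\varepsilon_t(y;X)|\le M$.
- **(L2)** The view has at most $M$ atoms, all within distance $M\min\{1+\sqrt t,\,r(y)\}$ of $y$. Deleting another atom outside the view leaves the view unchanged.
- **(L3)** For every $z\in X$,
$$\sum_{y:\ \|y-z\|>M,\ z\notin V_t(y;X)}\big|\varepsilon_t(y;X)-\varepsilon_t(y;X\setminus\{z\})\big|^2\le 1/Q .$$

So a prediction may depend arbitrarily on nearby and viewed atoms, and weakly on all others. Condition (L1) is mild, because the Gaussian noise being predicted has norm $O(\sqrt{\log n})$ on every atom with high probability.

**Theorem 3.2.** Let $M\ge M_0(d)$, $Q\le n\le e^M$ and $|\mathcal A|\le M$. Run (1) with an $M$-local denoiser, any initial law, $T\ge Q$, $e^{-M}\le t_0\le1$ and mesh at most $1/Q$.

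**(i)** Let $\mathcal L$ be any library of at most $e^{n/Q}$ molecules with $n$ atoms. With probability at least $1-1/M$, the output misses at least $n/Q$ sites of every $\Lambda\in\mathcal L$.

**(ii)** Suppose at least $n/M$ atoms have odd valence. With probability at least $1-1/M$, the output either is not a molecule or has at least $n/Q$ radicals.

Appendices A–D contain the proof. The theorem assumes nothing about width, smoothness or training. Because the initial law is arbitrary, it applies even to a sampler started from the correctly noised target. The library may contain fine nets of poses of all training ligands.

Part (ii) covers prescribed formulas, with elements as labels. When types are diffused, one can instead take a single label of valence one and bond orders in $\{0,1\}$. This excludes every molecule whose atoms all have an odd number of neighbours, such as polyenes and polycyclic aromatic hydrocarbons.

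**Corollary 3.3.** Put $c=10^{-5}/d$ and let $n\to\infty$ with $\mathcal A$ fixed, $T\ge n^{1/4}$, $n^{-10}\le t_0\le1$ and mesh at most $n^{-1/4}$. Suppose predictions have norm at most $n^c$, and the denoiser is one of the following:

- **(a)** an $L$-layer GNN with cutoff $R$, where $LR\le n^c$;
- **(b)** any network, possibly fully connected, in which deleting one atom changes each other prediction by at most $n^{-2/3}$;
- **(c)** an $L$-layer GNN in which each protein or ligand node reads its $k$ nearest nodes, where $(2k)^L\le n^c$.

Then the probability of hitting every site of some member of a given library of size $\exp(n^{3/4})$ tends to zero. If a constant fraction of the atoms have odd valence, so does the probability of producing a closed-shell molecule.

For comparison with (b), one atom changes a mean of bounded features by $O(1/n)$. The corollary is proved in Appendix E.

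## 4 SIMPLE DENOISERS THAT SUCCEED

The obstruction comes from locality and indistinguishability together. Relaxing either one removes it.

**Theorem 4.1.** Let $\Lambda$ be a molecule with one label, a site at the spatial origin, and $n\ge n_0(d)$ atoms. Run the SDE from $\mathcal N(0,TI)$ with $T=n^8$ and $t_0=1/n$. There is $C=C(d)$ such that:

**(i)** Some permutation-equivariant denoiser with cutoff $C\sqrt{t\log n}$ and predictions bounded by $C\sqrt{\log n}$ misses no site, with probability at least $1-1/n$.

**(ii)** For $\log n\le M\le n$, some $M$-local denoiser misses at most $Cn/\sqrt M$ sites in expectation.

**(iii)** If each atom knows its index, some denoiser with no ligand-ligand messages and predictions bounded by $\log n$ misses no site, with probability at least $1-1/n$.

See Appendix F for the constructions. Theorems 3.2(i) and 4.1(ii) together give the following.

**Corollary 4.2.** In this setting, for every molecule and every integer $M$ with $\log n\le M\le n^{1/(6000d)}$, the infimum over $M$-local denoisers of the expected fraction of missed sites is $M^{-\Theta(1)}$.

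## 5 CONCLUSION AND BROADER IMPACT

Message passing has a generative limit that survives noise, protein geometry and arbitrarily many sampling steps. It applies to every large ligand, and additional parameters do not help. Choices that look interchangeable can fall on opposite sides of it. For example, a fixed cutoff in variance-preserving coordinates grows like $\sqrt t$ in (1), which is the scaling of Theorem 4.1(i). Capping the number of neighbours restores the obstruction.

## 6 LIMITATIONS

**Size.** The exponents are very large and have not been optimized. The results are asymptotic and give no numerical bound for drug-sized ligands.

**Samplers.** We do not treat deterministic flows, coarse time grids, categorical type diffusion, or memory carried between steps.

**Targets.** Part (i) concerns posed molecules. A flexible ligand can have more conformers than a library may hold. Nothing is claimed about binding affinity.

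## A BASIC ESTIMATES

In Appendices A–D, $M$ is large and $C$ denotes constants depending only on $d$. Restarting the sampler at a grid time, we may assume $Q\le T\le2Q$. Choose grid times $t_1\in[M^{200},2M^{200}]$ and $t_2\in[M^{3400d},2M^{3400d}]$. For the SDE, every time counts as a grid time. Set

| $m$ | $K$ | $S$ | $p$ | $\ell$ | $H$ | $\theta$ | $\rho$ |
|---|---|---|---|---|---|---|---|
| $M^2$ | $M^{11}$ | $M^7$ | $M^{-24}$ | $M^{410}$ | $M^{1240}$ | $M^{-1260}$ | $M^{1700d+2}$ |

Also put $\Delta(t)=3M\sqrt t$ and $R_t=M^{-21}\sqrt t$. Note that $\log T\le M$ and $\log(t_1/t_0)\le2M$.

**Changes of drift.** Time runs downward, and $\mathcal F_t$ is the history down to time $t$. All processes below have unit noise and bounded adapted drift, so they exist and are unique in law. Suppose two of them have the same initial law and drift functionals $b,b'$. Girsanov's theorem gives
$$\mathrm{KL}=\tfrac12\,\mathbb E\int|b-b'|^2dt,$$
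with the expectation under the first law. The two laws coincide on the set of paths along which $b=b'$. We freely use Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$.

**Confinement.** A path is *confined* if, in the norm $|\cdot|$, each atom moves at most $\Delta(t)$ after any time $t\ge1$, and at most $2M$ within any interval of length at most one in $[1,T]$. A drift bounded by $M/\sqrt t$ contributes at most $2M\sqrt t$ and $M$, respectively. By Gaussian tails and a union bound, any system of at most $2n$ atoms with such drifts is confined with probability at least $1-e^{-2M}$.

**Geometry.** We use four facts.

- **(G1)** A ball of radius $r\ge1$ contains at most $(2r+1)^3$ sites of a molecule.
- **(G2)** For each integer $1\le r\le n$, a molecule is covered by at most $n/r$ Euclidean balls of radius $10r$ in $\mathbb R^d$.
- **(G3)** A set of diameter at most $s$ contains at most $M$ atoms $y$ with $r(y)>s$.
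- **(G4)** At most $M^5$ atoms view a given atom from a distance greater than $M$.

The first is a volume bound and the third is immediate. For (G2), take a maximal set of sites at pairwise graph distance greater than $2r$. Their graph balls of radius $r$ are disjoint and have at least $r$ sites each, and their graph balls of radius $2r$ cover. For (G4), a viewer at distance in $(2^jM,2^{j+1}M]$ has $r(y)>2^j$. By (G3) there are at most $CM^4$ of these, and by (L2) only $C\log M$ values of $j$ occur.

**Lemma A.1.** Let $t,r\ge1$, $0<\omega\le M^{-3}$ and $(1+\omega)t\le T$. Put $q=r^3/(\omega t)^{3/2}$, and consider atoms whose drifts at each time $s$ are bounded by $M/\sqrt s$. Given $\mathcal F_{(1+\omega)t}$:

1. any $k$ specified atoms all lie in a specified ball of radius $r$ at time $t$ with probability at most $(6q)^k$;
2. two specified atoms are within distance $r$ at time $t$ with probability at most $6q$.

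*Proof.* Remove the drift of the $k$ atoms on this interval. The two events then have probabilities at most $q^k$ and $q$. The removed drift has squared integral at most $kM^2\omega\le k/M$, so the likelihood ratio has $L^M$ norm at most $e^{k/2}$. Apply Hölder's inequality and $q^{-1/M}\le T^{3/(2M)}\le2$. ∎

An atom is *crowded* if more than $K$ atoms lie within distance $M$ of it. A configuration is *sparse at $c$* if each ball of radius $r\ge1$ inside $B(c,\rho/2)$ contains at most $64r^3$ atoms.

**Lemma A.2.** With probability at least $1-e^{-M}$, the sampler is confined and the following holds for all $c$. If $Y$ is sparse at $c$, then no atom in $B(c,\rho/4)$ is crowded at any time in $[t_1,t_2]$.

*Proof.* Take an integer $u\in[t_1,t_2+1]$ and $v\in\mathbb Z^3$, and put $s=(1+M^{-3})u$. Call $(u,v)$ *moderate* if the number of atoms in $B(v,2\Delta(s))$ at time $s$ lies between $1$ and $N_0=\lfloor64(3\Delta(s))^3\rfloor$. For a moderate pair, the probability given $\mathcal F_s$ that $K$ of those atoms lie in $B(v,4M)$ at time $u$ is at most
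$$\binom{N_0}{K}\Big(\frac{6(4M)^3}{(M^{-3}u)^{3/2}}\Big)^K\le\Big(\frac{CM^{10.5}}K\Big)^K\le2^{-K}.$$
There are at most $nM^C$ moderate pairs. So, with the stated probability, the path is confined and this happens for none of them.

On that event, suppose $Y$ is sparse at $c$ and an atom $y\in B(c,\rho/4)$ is crowded at time $t$. Let $u=\lceil t\rceil$ and let $v$ be the lattice point nearest to $y$. More than $K$ atoms lie in $B(v,4M)$ at time $u$, and they lay in $B(v,2\Delta(s))$ at time $s$. Every atom of the latter ball ends in $B(v,3\Delta(s))\subset B(c,\rho/2)$. Sparsity therefore makes $(u,v)$ moderate, a contradiction. ∎

## B AN EXTRA ATOM GOES UNNOTICED AT HIGH NOISE

Fix a point $c$. Consider $n-H$ unmarked atoms and between $H$ and $2H$ *marked* atoms, the marked ones sharing a label. We modify the sampler on $[t_1,t_2]$ to limit the influence of each marked atom.

### B.1 The tamed sampler

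Define predictions $\bar\varepsilon$ in three steps:

1. Remove the marked atoms outside $B(c,\rho/8)$ and give them prediction zero.
2. Evaluate $\varepsilon$ on the remaining configuration.
3. Set to zero the predictions of atoms in $B(c,\rho/4)$ that are crowded in that configuration.

Define $\varepsilon^\circ$ in the same way, but remove all marked atoms in the first step.

A *long pair* at time $t$ is a pair $(y,z)$ in the configuration used for $\bar\varepsilon$ such that $z$ is marked, $y$ views $z$, and $\|y-z\|>R_t$. Let $N(t)$ be their number, and put
$$\Gamma(t)=\frac1H\int_t^{t_2}N(\kappa(s))\frac{ds}s,\qquad\chi(t)=\min\{1,(2-\Gamma(t)/p)_+\}.$$
The *tamed sampler* uses $\chi(t)\bar\varepsilon+(1-\chi(t))\varepsilon^\circ$ in (1), with both predictions evaluated at $\kappa(t)$. It satisfies (L1) and treats the marked atoms symmetrically. It has three further properties.

**(T1)** *Inserting a marked atom $z$ changes $\bar\varepsilon$ on the other atoms by a total norm of at most $Q^{-1/2}$, outside an exceptional set. That set has at most $64K+M^5$ atoms, each within distance $M$ of $z$ or viewing $z$. The change on it has norm at most $S$.*

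Nothing changes if $z\notin B(c,\rho/8)$. Otherwise, atoms within distance $M$ of $z$ that were removed or crowded keep prediction zero. There are at most $64K$ others in $B(z,M)$, because this ball is covered by $64$ sets of diameter less than $M$. More distant atoms keep their crowding status. Now apply (G4), (L3) and (L1).

**(T2)** *As vectors over all atoms, $|\bar\varepsilon-\varepsilon^\circ|\le S\sqrt H$.*

Delete the marked atoms one at a time. They and their exceptional sets comprise at most $130HK$ atoms, on each of which the difference is at most $2M$. Elsewhere it has total norm at most $2HQ^{-1/2}$.

**(T3)** *We have $N\le2HM^5$, and inserting a marked atom $z$ changes $N$ by at most $M^7$.*

The first claim is (G4). For the second, by (L2) an existing atom changes its view only if it views $z$ afterwards. At most $M^5$ such atoms lie outside $B(z,M)$. An existing atom $y$ that begins a long pair, before or after the insertion, had $r(y)>R_t/M>2M$ beforehand. By (G3), at most $M$ of these lie in $B(z,M)$. Finally, every atom, including $z$, begins at most $M$ pairs.

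### B.2 Two comparisons

**Lemma B.1.** Start two tamed samplers at $t_2$ with the same unmarked atoms and with $k$ and $k+1$ marked atoms, where $H\le k<2H$. Draw the marked states independently from a common density, and erase one specified marked path from the larger system. The two path laws on $[t_1,t_2]$ are within $M^{-4}$ in total variation.

*Proof.* Let $\gamma$ be the erased path and $X$ the others. Write $b(X)$ for the drift in the smaller system and $b(X)+u(X,\gamma)$ for the drift of the same atoms in the larger one. With a subscript $+$ for the larger system,
$$-\sqrt{\kappa(t)}\;u=\chi_+(\bar\varepsilon_+-\bar\varepsilon)+(\chi_+-\chi)(\bar\varepsilon-\varepsilon^\circ).$$
By (T3), $|\chi_+-\chi|\le M^8/(Hp)$. Hence (T1) and (T2) give $u=u^{\rm near}+u^{\rm long}+u^{\rm weak}$, where:

- $u^{\rm near}$ has norm at most $S/\sqrt t$ and is supported on atoms within $R_{\kappa(t)}$ of $\gamma$ at time $\kappa(t)$;
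- $u^{\rm long}$ has norm at most $S/\sqrt t$ and vanishes unless $\Gamma_+(t)<2p$ and $\gamma$ ends a long pair at time $\kappa(t)$;
- $u^{\rm weak}$ has norm at most $M^{-100}/\sqrt t$.

*Removing the long part.* Every path satisfies
$$\int_{t_1}^{t_2} N_+(\kappa(t))\,\mathbf 1\{\Gamma_+(t)<2p\}\,\frac{dt}t\le2pH.$$
The marked paths of the larger system are exchangeable, so $\mathbb E\int|u^{\rm long}|^2dt\le2pS^2$. Replacing $u$ by $v=u^{\rm near}+u^{\rm weak}$ therefore changes the law by at most $M^{-5}$.

*Two replicas.* Under a reference law, let $X$ follow the smaller system. Let $\gamma,\gamma'$ have independent starts and noises. Each follows the drift functional of the extra atom given $X$, and neither acts on $X$ or on the other. They are independent and identically distributed given $X$.

Let $L,L'$ be the stochastic exponentials of $v=v(X,\gamma)$ and $v'=v(X,\gamma')$ against the noise of $X$. In the larger system with $v$ in place of $u$, the law of $X$ has density $Z=\mathbb E[L\mid X]$ with respect to the smaller system. Thus
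$$\mathbb EZ^2=\mathbb E[LL']=\widetilde{\mathbb E}\exp\int_{t_1}^{t_2}\langle v,v'\rangle\,dt,$$
where the tilted law adds $v+v'$ to the drift of $X$. Under this law, $\gamma$ and $\gamma'$ still have drifts bounded by $M/\sqrt t$. The near parts have disjoint supports unless the replicas are close, so
$$\langle v,v'\rangle\le\Psi(t):=\frac{S^2\,\mathbf 1\{\|\gamma(\kappa(t))-\gamma'(\kappa(t))\|\le2R_{\kappa(t)}\}+3SM^{-100}}t .$$

Take $\omega=M^{-23}$ and $s\in[t_1,t_2]$. If $t\le s/(1+3\omega)$, the mesh condition gives $(1+\omega)\kappa(t)\le s$. By Lemma A.1, the indicator then has mean at most $48M^{-28.5}$ given $\mathcal F_s$. Bounding it by one for the remaining $t$, we obtain
$$\widetilde{\mathbb E}\Big[\int_{t_1}^s\Psi\,dt\ \Big|\ \mathcal F_s\Big]\le3\omega S^2+M\big(48S^2M^{-28.5}+3SM^{-100}\big)\le4M^{-9}.$$
Expand the exponential into time-ordered integrals and condition successively (Khasminskii's argument). This yields $\mathbb EZ^2\le\sum_{j\ge0}(4M^{-9})^j\le1+5M^{-9}$. The total distance is at most $M^{-5}+\frac12\sqrt{5M^{-9}}\le M^{-4}$. ∎

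**Lemma B.2.** Suppose $x$ has $H$ marked atoms, all in one cube of side $\theta\sqrt{t_2}$ in $\mathbb R^d$. Obtain $x'$ by moving them within that cube. The tamed samplers started at $t_2$ from $x$ and $x'$ have laws at time $t_1$ within $M^{-2}$.

*Proof.* Let $X$ start from $x$. Let $\zeta(t)$ decrease linearly from $x'-x$ at $t_2$ to zero at $(1-\theta)t_2$, and vanish afterwards. We compare $X+\zeta$ with the tamed sampler from $x'$.

First, $\int|\dot\zeta|^2dt\le dH\theta$. Next, $X$ and $X+\zeta$ have the same $\varepsilon^\circ$, so by (T2) their tamed drifts differ by at most $2S\sqrt{H/t}$. For $t<(1-2\theta)t_2$ they also have the same $\bar\varepsilon$, and by (T3) their values of $\Gamma$ differ by at most $6\theta M^5$. At those times the drifts differ by at most $(6\theta M^5/p)S\sqrt{H/t}$. Altogether $\mathrm{KL}\le C\theta HS^2=CM^{-6}$. Since $\zeta(t_1)=0$, the claim follows. ∎

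## C NEWS TRAVELS A SHORT DISTANCE AT LOW NOISE

A configuration is *spread at $c$* if each ball of radius $r\ge\Delta(t_1)$ inside $B(c,\rho/4)$ contains at most $600r^3$ atoms.

**Lemma C.1.** Let $x$ have $n$ atoms and be spread at $c$, and let $z\in x\cap B(c,\rho/8)$. Run the original sampler on $[t_0,t_1]$ from $x$ and from $x\setminus\{z\}$. The joint laws of the paths of all atoms initially farther than $\ell$ from $z$ are within $M^{-6}$.

*Proof.* Put $D=3\Delta(t_1)\le15M^{101}$. In terms of initial distances, define:

- $\mathcal N(i)$, the atoms within $D$ of atom $i$;
- $U$ and $U^+$, the atoms within $\ell$ and $\ell+D$ of $z$;
- $A_0=x\setminus U$.

Spreadness gives $|U^+|\le M^{1231}$, and $|\mathcal N(i)|\le M^{304}$ for $i\in U^+$.

*Pruning.* Modify both samplers so that the prediction of $i$ is computed after deleting $U\setminus\mathcal N(i)$. As long as no atom has moved more than $\Delta(t_1)$, the deleted atoms are farther than $M(1+\sqrt{t_1})$ from $i$. So (L3) applies to each deletion in turn.

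Each prediction in $U^+$ changes by at most $|U|Q^{-1/2}$. All other atoms delete the same set, so their joint change has norm at most $|U|Q^{-1/2}$. The total squared change is at most $2M^{3693}/Q$. Apply Girsanov's theorem until the first large move, and bound the probability of such a move by confinement. Pruning changes each law by at most $M^{-7}$. Call the pruned laws $P$ (with $z$) and $P'$ (without $z$).

*The hierarchy.* For $A_0\subseteq A\subseteq x\setminus\{z\}$ and $\tau=\log(t_1/t)$, let $h_A(\tau)$ be the relative entropy of $P$ with respect to $P'$ on the paths of $A$ over $[t,t_1]$. Only atoms in $\mathcal N(z)$ have different drift functionals under the two laws. Hence Girsanov's theorem and data processing give $h_A\le M^{308}$.

Suppose $A\cap\mathcal N(z)=\emptyset$. For $i\in A$, the drift $b_i$ is the same function of the paths of $A\cup\mathcal N(i)$ under both laws. In its own filtration $\mathcal F^A$, the process $X_A$ has unit noise, and its drift is the conditional expectation of the original drift (Lacker, 2023, Section 4.1). Therefore, for almost every $\tau$,
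$$\frac{dh_A}{d\tau}=\frac t2\sum_{i\in A}\mathbb E_P\big|\mathbb E_P[b_i\mid\mathcal F^A_t]-\mathbb E_{P'}[b_i\mid\mathcal F^A_t]\big|^2\le M^2\sum_{i\in A}\big(h_{A\cup\mathcal N(i)}-h_A\big).\tag{2}$$
The inequality uses $|b_i|\le M/\sqrt t$, Pinsker's inequality for the conditional laws, and the chain rule for relative entropy.

*Solving it.* Set $w_i=\exp(1-\|x_i-z\|/D)$ and
$$g_A(\tau)=M^{308}\exp(3M^{306}\tau)\sum_{i\in A\cap U^+}w_i .$$
The set $\mathcal N(i)\setminus A$ lies in $U$. It is empty unless $i\in U^+$, in which case its total weight is at most $eM^{304}w_i$. So $g$ satisfies the reverse of inequality (2).

We claim that $h_A\le g_A$, by downward induction on $A$. If $A$ meets $\mathcal N(z)$, then $g_A\ge M^{308}\ge h_A$. Otherwise, (2) and the induction hypothesis give $(h_A-g_A)'\le-a(h_A-g_A)$ for a constant $a\ge0$. Since $h_A(0)=0$, the claim follows. Finally, $\tau\le2M$ gives
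$$h_{A_0}\le M^{1539}\exp\big(1+6M^{307}-\ell/D\big)\le e^{-M}.$$
Pinsker's inequality and the two pruning errors complete the proof. ∎

## D PROOF OF THEOREM 3.2

### D.1 Counting tests

Fix a point $c$ and a label $\alpha$. Configurations $Y^1,\dots,Y^m$ form a *relocation* if there are points $z_1,\dots,z_m\in B(c,\rho/8)$, pairwise more than $6\ell$ apart, such that:

- all the $Y^a$ coincide outside $\bigcup_bB(z_b,2\ell)$;
- for $a\ne b$, the labels of $Y^a$ in $B(z_a,2\ell)$ are those of $Y^b$ in that ball, plus one more $\alpha$.

A *test at $(c,\alpha)$* is a measurable function $\varphi$ from configurations to $[0,1]$ that vanishes unless the configuration is sparse at $c$, and satisfies $\sum_a\varphi(Y^a)\le1$ on every relocation.

**Proposition D.1.** Let $x$ have $n$ atoms, of which $H$ are marked, have label $\alpha$, and lie in a cube of side $\theta\sqrt{t_2}$ centred at $c$. Run the original sampler from $X(t_2)=x$. Let $G$ be the event that $\Gamma(t_1)\le p$ and that, throughout $[t_1,t_2]$, the marked atoms stay in $B(c,\rho/8)$ and no atom in $B(c,\rho/4)$ is crowded. Then every test at $(c,\alpha)$ satisfies
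$$\mathbb E[\varphi(Y)\mathbf 1_G]\le5M^{-2}.$$

*Proof.* Let $f(x')$ be the mean of $\varphi(Y)$ for the original sampler started from $x'$ at time $t_1$. The original and tamed drifts agree on $G$. So it suffices to bound $\mathbb Ef(X(t_1))$ for the tamed sampler.

Run a larger tamed sampler with the same unmarked atoms and $H+m-1$ marked atoms, drawn independently and uniformly from the cube. Single out $m$ marked atoms, with states $z_1,\dots,z_m$ at time $t_1$. Let $x^0$ consist of the other $n-1$ atoms at that time, and put $x^a=x^0\cup\{z_a\}$. By Lemma B.2 and $m-1$ applications of Lemma B.1, each $x^a$ has law within $2M^{-2}$ of that of $X(t_1)$. It remains to show that
$$\mathbb E\Big[\frac1m\sum_af(x^a)\Big]\le3M^{-2}.\tag{3}$$

Suppose the larger configuration is not spread at $c$ at time $t_1$. Then each $x^a$ has more than $512r^3$ atoms in some ball of radius $r\ge\Delta(t_1)$ inside $B(c,\rho/4)$. On a confined continuation they end in the doubled ball, which violates sparsity. So every $f(x^a)$ is at most $e^{-2M}$.

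Suppose instead that it is spread. Given the unmarked atoms and the unordered set of marked atoms, $z_1,\dots,z_m$ are a uniform sample without replacement. Two of them are within distance $6\ell$ with probability at most $Cm^2\ell^3/H\le M^{-2}$. Also, the overall probability that some $z_a$ lies outside $B(c,\rho/8)$ is at most $e^{-2M}$.

In the remaining case, Lemma C.1 compares each $x^a$ with the same configuration $x^0$. We can therefore couple the $m$ continuations so that, with probability at least $1-m(M^{-6}+e^{-2M})$, they are all confined and agree on all atoms initially farther than $\ell$ from every $z_b$. Atoms initially within $\ell$ of $z_b$ end in $B(z_b,2\ell)$, so the outputs then form a relocation. Thus $\frac1m\sum_af(x^a)\le M^{-2}+2M^{-4}$. Adding the cases proves (3). ∎

### D.2 Two tests

**Agreement.** Say that $Y$ *agrees with $\Lambda$ at $c$* if each site in $B(c,\rho)$ has exactly one atom of $Y$ within distance $1/3$, and each atom of $Y$ in $B(c,\rho)$ is within $1/3$ of a site. This depends only on $Y\cap B(c,\rho+1)$, and it implies sparsity by (G1).

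Its indicator is a test for every label. Given a relocation and $a\ne b$, let $\Sigma$ be the set of sites in $B(z_a,2\ell+1)$. An agreeing configuration has exactly $|\Sigma|$ atoms in
$$B(z_a,2\ell)\cup\bigcup_{\lambda\in\Sigma}B(\lambda,1/3).$$
But $Y^a$ has one more atom there than $Y^b$, so they cannot both agree.

**Parity.** Let $\alpha$ have odd valence. The indicator that $Y$ is sparse at $c$ and has no radical in $B(c,\rho)$ is a test.

To see this, put $B=B(z_a,2\ell+3)$. If $B$ contains no radical, the sum of the valences in $B$ has the same parity as the total order of the bonds leaving $B$. These bonds have both ends outside $\bigcup_bB(z_b,2\ell)$, so they are the same in $Y^a$ and $Y^b$. The valence sums differ by an odd number. Hence $Y^a$ and $Y^b$ cannot both pass.

### D.3 Many tests at once

Let $E$ be the event that the conclusion of part (i), or of part (ii), fails. Let $I$ be the set of all atoms in part (i), and of the odd-valent atoms in part (ii). Thus $|I|\ge n/M$.

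Partition $\mathbb R^d$ into cubes of side $\theta\sqrt{t_2}$. A *class* consists of all atoms with a given label in a given cube at time $t_2$. Draw $J=\lceil100n/Q\rceil$ independent uniform *seeds* from $I$, and let $c_j$ be the centre of the cube of seed $j$. If its class has at least $H$ atoms, mark a uniform $H$-subset of the class for that seed. This defines $\Gamma_j$ and $G_j$ as in Proposition D.1.

A seed is *retained* if its class has at least $H$ atoms and $c_j$ is more than $3\rho$ from all other centres. It is *good* if, in addition, $\Gamma_j(t_1)\le p$.

**Most seeds are good.** Fix a path in $E$ that satisfies Lemma A.2. In part (i), let $\Lambda$ witness $E$, and match each site that is not missed to one atom that hits it. In part (ii), take $\Lambda=Y$. In both cases fewer than $n/Q$ atoms and fewer than $n/Q$ sites are unmatched. We bound the ways a given seed can fail, using only the randomness of the seeds and marks.

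1. *Unmatched seed.* This has probability at most $M/Q$.
2. *Small class.* By (G2) and confinement, the matched atoms meet at most $(CM/\theta)^dn/\sqrt{t_2}$ cubes at time $t_2$. So at most $HM(CM/\theta)^dn/\sqrt{t_2}\le nM^{-70}$ of them belong to classes smaller than $H$.
3. *Nearby seed.* By (G1) and confinement, at most $C\rho^3$ matched atoms lie within $4\rho$ of any point at time $t_2$. So the seed is matched and within $4\rho$ of another seed with probability at most $CJ\rho^3M/n\le M^{-4}$.
4. *Large $\Gamma_j$.* Suppose $y$ views a matched atom from beyond $R_t$ at time $t$. Then $y$ is within $6M\sqrt t$ of $\Lambda$, and $r(y)>M^{-22}\sqrt t$. By (G2), (G3) and (L2), there are at most $CM^{71}n/\sqrt t$ such pairs. Unmatched atoms add at most $M^5n/Q$ pairs, by (G4). Each atom is marked for seed $j$ with probability at most $HM/n$. Setting $\Gamma_j=0$ if nothing is marked, we get $\mathbb E\Gamma_j(t_1)\le CM^{-28}=CM^{-4}p$.

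Each seed is therefore good with probability at least $1-CM^{-4}$. By Markov's inequality, with probability at least $1/2$ there are at least $0.9J$ good seeds. We now assign a test $\varphi_j$ to each retained seed so that, in this case,
$$\sum_{j\text{ good}}\varphi_j(Y)\ge J/3.\tag{4}$$

**Part (ii).** Use the parity test at $c_j$. The balls $B(c_j,\rho)$ of retained seeds are disjoint, $Y$ is a molecule, and it has fewer than $J/100$ radicals. This gives (4).

**Part (i).** Number the retained seeds consecutively. For $\Lambda'\in\mathcal L$, let $a_j(\Lambda')$ indicate that $Y$ agrees with $\Lambda'$ at $c_j$. Put
$$w_j(\Lambda')=2^{\sum_{i<j}a_i(\Lambda')},\qquad\varphi_j(Y)=\frac{\sum_{\Lambda'}w_j(\Lambda')\,a_j(\Lambda')}{\sum_{\Lambda'}w_j(\Lambda')}.$$
The weights $w_j$ are the same for all members of a relocation at $c_j$, so $\varphi_j$ is a test. Step $j$ multiplies the total weight by $1+\varphi_j$. Hence
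$$(\log2)\sum_ja_j(\Lambda)\le\log|\mathcal L|+\sum_j\varphi_j .$$
We have $a_j(\Lambda)=1$ unless $B(c_j,\rho+1)$ contains an unmatched site or an unmatched atom of $Y$. These balls are disjoint, so $\sum_ja_j(\Lambda)\ge0.88J$. Since $\log|\mathcal L|\le J/100$, it follows that $\sum_j\varphi_j\ge0.59J$. Dropping at most $0.1J$ seeds that are not good gives (4).

**Conclusion.** By Lemma A.2, a good seed with $\varphi_j(Y)>0$ satisfies $G_j$. Thus
$$\mathbb E\sum_{j\text{ retained}}\varphi_j(Y)\mathbf 1_{G_j}\ge\frac J6\big(\mathbb P(E)-e^{-M}\big).$$
The retained seeds and their tests are determined by $X(t_2)$ and the random draws, which are independent of the later noise. By Proposition D.1, the left side is at most $5JM^{-2}$. Therefore $\mathbb P(E)\le30M^{-2}+e^{-M}\le1/M$. ∎

## E PROOF OF COROLLARY 3.3

Let $M_1=\lceil n^c\rceil$ and $M=M_1^4$, so that $Q\le n^{1/4}$ for large $n$. In (a) and (b), take all views empty. The sum in (L3) is zero in (a) and at most $2n^{-1/3}\le1/Q$ in (b). So Theorem 3.2 applies.

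For (c), let $r_k(y)\le r(y)$ be the distance from $y$ to its $k$-th nearest other ligand atom. A node at distance $s$ from $y$ reads only nodes within distance $s+r_k(y)$ of itself. So $L$ hops from $y$ stay within $2^Lr_k(y)$ of $y$, and use no edge longer than that.

Delete all edges longer than $10M_1^2(1+\sqrt t)$. The resulting network is $M$-local, with the view of $y$ being the other ligand atoms reachable in at most $L$ hops.

With probability $1-o(1)$, every atom of the original sampler moves at most $3M_1(1+\sqrt t)$ after each time $t$. Suppose also that the output is a molecule, or hits every site of one. Then each atom ends within $4k$ of $k$ others, so $r_k(y)\le10M_1(1+\sqrt t)$ at all times. No deleted edge is used along such a path, and the two laws coincide on these paths. Theorem 3.2 for the modified network gives the claim. ∎

## F PROOF OF THEOREM 4.1

**Bridges.** For targets $\mu_1,\dots,\mu_k\in\mathbb R^d$, the *exact denoiser* gives atom $i$ the prediction $(x_i-\mathbb E\mu_{\pi(i)})/\sqrt t$. Here the permutation $\pi$ has weight proportional to $\exp(-\sum_i|x_i-\mu_{\pi(i)}|^2/2t)$. The resulting SDE is a Doob transform of Brownian motion. Started from any $x$ at time $s$, it can be realized by drawing $\pi$ with the weights at $(x,s)$ and setting
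$$X_i(t)=\mu_{\pi(i)}+\frac ts\big(x_i-\mu_{\pi(i)}\big)+\beta_i(t),\tag{5}$$
where the $\beta_i$ are independent Brownian bridges on $[0,s]$.

**Part (i).** Put $a=C_0\sqrt{\log n}$ with $C_0=C_0(d)$ large, $T_j=4^{-j}T$ and $s_j=48a\sqrt{T_j}$. Subdivide the origin-centred cube of side $s_0$ in $\mathbb R^d$ dyadically, so that level-$j$ cubes have side $s_j$.

For $t\in(T_{j+1},T_j]$, the atoms in each level-$j$ cube use an exact denoiser whose targets are the centres of its children, with multiplicities. The multiplicities add up to the number of atoms present. A fixed rule chooses them so that either every child receives at most its number of sites, or every child receives at least that number. Atoms outside the top cube predict zero. This denoiser has cutoff $\sqrt3s_j\le C\sqrt{t\log n}$, and its predictions are bounded by $\sqrt d\,s_j/\sqrt t\le C\sqrt{\log n}$.

Suppose that at time $T_j$ each atom is within $s_j/3$ of the centre of its cube, in the maximum norm. With probability at least $1-n^{-2}$, all the bridges in (5) stay below $s_j/48$ in that norm. Then no atom leaves its cube during the stage, so (5) is valid throughout. At time $T_{j+1}$, each atom is within
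$$\frac14\Big(\frac{s_j}3+\frac{s_j}4\Big)+\frac{s_j}{48}=\frac{s_{j+1}}3$$
of its target, and the induction continues.

The *deficit* of a level is the sum over its cubes of $(\#\text{sites}-\#\text{atoms})_+$. The rule for multiplicities preserves it. There are $O(\log n)$ stages, and the cubes of the last stage have diameter less than $1/3$. So the number of missed sites is at most the initial deficit. With probability at least $1-n^{-2}$, the Gaussian start satisfies the induction hypothesis with deficit zero. This proves (i).

**Independent atoms.** Let $\nu$ be a law supported on $\{|x|\le Cn\}$, and let $\xi$ be standard Gaussian. Its exact one-atom denoiser is $\mathbb E[\xi\mid\mu+\sqrt t\xi=x]$, where $\mu\sim\nu$. This denoiser carries $\nu*\mathcal N(0,TI)$ to $\nu*\mathcal N(0,tI)$.

For $n$ independent atoms, starting instead from $\mathcal N(0,TI)$ costs relative entropy at most $Cn^3/T$. Clipping the predictions to norm $\log n$ costs at most $Cn\log n\cdot\mathbb E(|\xi|-\log n)_+^2$, by Girsanov's theorem and Jensen's inequality. Together, the two changes cost at most $n^{-2}$ in total variation.

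**Part (iii).** Give atom $i$ this clipped denoiser, with $\nu$ the point mass at the $i$-th site. The residual noise has variance $1/n$, and the claim follows.

**Part (ii).** Let $j$ be the first level with $\sqrt3s_j\le M$. Let $\nu$ put mass $n_B/n$ at the centre of each level-$j$ cube $B$, where $n_B$ is the number of sites in $B$. Use the clipped one-atom denoiser of $\nu$ until time $T_j$, and the rule of part (i) afterwards. This denoiser is $M$-local with empty views.

Up to an error of $2n^{-2}$ in total variation, at time $T_j$ the atoms satisfy the induction hypothesis and their counts are multinomial with means $n_B$. By (G2), at most $Cn/M$ cubes contain sites. The expected deficit is therefore at most $\sum_B\sqrt{n_B}\le Cn/\sqrt M$. The exceptional events add at most one to the expected number of missed sites. ∎
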